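\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\SS{\mathbb{S}}
\def\CC{\mathbb{C}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Ma}{\mathcal{M}}
\newcommand{\Ua}{\mathcal{U}}
\newcommand{\Ya}{\mathcal{Y}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Inverse Floquet Problem for Riccati Exponential Semigroups\\ of Uniformly Observable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
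Bishop and Del Moral showed that the exponential semigroup of a controllable and observable Riccati equation with constant coefficients has a Floquet-type representation. We solve the inverse problem, with time-varying coefficients. Given a bounded and uniformly observable pair $(A_t,H_t)$, we find all bounded linear systems that are, up to a bounded and boundedly invertible change of coordinates, the error dynamics of a Kalman-Bucy filter. Both noise covariances are free to vary in time, subject to being bounded and uniformly positive definite. There are exactly two constraints: uniform exponential stability, and one volume inequality of Bode type. For constant $(A,H)$, a matrix $B$ occurs if and only if it is Hurwitz and $\sum_i|\re\lambda_i(B)|>\sum_i|\re\lambda_i(A)|$, and periodic covariances suffice. Thus only the frequency integral of Kalman's optimality inequality survives. For a continuous quasi-periodic model with at least two independent frequencies, and a constant $B$ meeting the constraints, the covariances and the Floquet factor can be chosen continuous and quasi-periodic with the same frequencies. No smallness or Diophantine condition is needed. The characterization also holds for linear-quadratic regulators.
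\end{abstract}

\section{Introduction}

This article determines which linear dynamics a Kalman-Bucy filter can have. The signal drift and the sensor matrix are given, bounded and uniformly observable. The two noise covariances are at our disposal and may depend on time. We show that the Riccati exponential semigroup can be given a prescribed Floquet form exactly when the prescribed exponent is uniformly exponentially stable and satisfies one volume inequality. The model need not be periodic. Our starting point is the explicit semigroup formula of Bishop and Del Moral \cite{BDM}.

\subsection{Notation}

Let $\Ma_r$ be the space of real $r\times r$ matrices with the spectral norm. The subsets $\Sa^0_r$, $\Sa^+_r$ and $\Ga^+_r$ consist of the symmetric positive semi-definite matrices, the symmetric positive definite matrices, and the matrices with positive determinant. A prime denotes transposition. We write $\lambda_i(G)$ for the eigenvalues of $G$, $\varsigma(G)$ for their largest real part, and $\sigma_1(G)\geq\dots\geq\sigma_r(G)$ for the singular values. A measurable matrix function is called \emph{regular} if it is bounded and has a bounded inverse.

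For $G\in\Ga_r^+$ we set
$$
\ell(G):=\sum_{i}|\log\sigma_i(G)|=2\max_{0\leq k\leq r}\log\Vert\wedge^kG\Vert-\log\det G .
$$
The two expressions give
\begin{equation}\label{ell}
\ell(G^{-1})=\ell(G),\qquad \ell(G_1G_2)\leq\ell(G_1)+\ell(G_2),\qquad
e^{\ell(G)}\leq\frac{\det(I+G'G)}{\det G}\leq2^re^{\ell(G)} .
\end{equation}

\subsection{Time-Varying Matrix Riccati Equations}

Throughout, $A:\RR\to\Ma_r$ and $H:\RR\to\RR^{r_0\times r}$ are bounded and measurable. The transition matrix of $A$ solves $\partial_t\Phi_{s,t}=A_t\Phi_{s,t}$ with $\Phi_{s,s}=I$. We always assume that $(A,H)$ is \emph{uniformly observable}: for some $\tau,w>0$ and all $s\in\RR$,
\begin{equation}\label{obs}
\int_s^{s+\tau}\Phi_{s,u}'H_u'H_u\Phi_{s,u}\,du\geq wI .
\end{equation}
By \emph{covariances} we mean regular functions $R:\RR\to\Sa_r^+$ and $\Sigma:\RR\to\Sa^+_{r_0}$. They define the Riccati equation
\begin{equation}\label{ric}
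\partial_tP_t=A_tP_t+P_tA_t'+R_t-P_tS_tP_t,\qquad S_t:=H_t'\Sigma_t^{-1}H_t .
\end{equation}
Let $\phi_{s,t}(Q)$ be the solution started from $Q\in\Sa^0_r$ at time $s$. The Riccati exponential semigroup is defined by
$$
\partial_tE_{s,t}(Q)=(A_t-\phi_{s,t}(Q)S_t)\,E_{s,t}(Q),\qquad E_{s,s}(Q)=I .
$$
It propagates the error of the Kalman-Bucy filter. We omit the index $s$ when $s=0$. It is classical that (\ref{ric}) has exactly one regular positive definite solution $P$ on $\RR$, the \emph{steady state}; see \cite{KB,BDM17}. We write $E_{s,t}:=E_{s,t}(P_s)$.

The drift enters our criterion for constant exponents through a single number,
$$
\ell_A:=\lim_{T\to\infty}\frac1T\,\sup_{s\in\RR}\ell(\Phi_{s,s+T}).
$$
The limit exists by subadditivity. When $A$ is constant, the spectral radius formula applied to exterior powers gives $\ell_A=\sum_i|\re\lambda_i(A)|$.

\subsection{Some History of the Inverse Problem}

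Kalman \cite{K64} asked which feedback laws are optimal for some quadratic cost. For time-invariant systems with one input, he answered with a frequency-domain inequality. Multivariable, time-varying and finite-horizon versions are treated in \cite{Molinari,JK,FN,LYH}. These results test whether a \emph{given gain} is optimal. A designer more often prescribes the closed-loop \emph{dynamics}, and with constant weights there are stable pole configurations that no cost produces \cite{Johnson}. To our knowledge, the closed loops produced by time-varying weights have not been characterized up to a change of coordinates, even for a constant plant.

One constraint besides stability is well known. The quantity $\frac12\tr(P_tS_t)$ is the rate at which the observations supply information on the signal \cite{Duncan}, and its average cannot be smaller than the sum of the unstable exponents of $A$. This is a form of Bode's integral; see \cite{Iglesias,FICJ,WLH}, which include time-varying systems with an exponential dichotomy. The necessity half of our theorem is a version of this bound. The main contribution is the converse: there is no other constraint.

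\subsection{Assignment and Steering Techniques}

More is known when the gain is not required to be optimal. Brunovsk\'y \cite{Brunovsky} assigned the multipliers of periodic systems by feedback. The assignment of Lyapunov invariants of general time-varying systems is the subject of \cite{MP}, and stabilization for recurrent coefficients is studied in \cite{JN}.

Abdelgalil and Georgiou \cite{AG} steer the transition matrix of a controllable time-invariant system to any point of $\Ga_r^+$. They use Ballantine's factorization into positive definite matrices \cite{Ballantine}. Liu, Zhang and Tsiotras \cite{LZT} use Riccati equations to describe the transition matrices reachable on a finite interval in the time-varying case. Lemma~\ref{lem-steer} below adapts the factorization idea to Kalman gains. It only reaches strong contractions, so it does not locate the boundary of the admissible set.

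To reach the boundary we prove that, over a long interval, all of the unavoidable volume contraction can be concentrated in a single direction (Lemma~\ref{lem-conc}). It can then be shared out among the directions by inserting rotations, a device familiar from the theory of Lyapunov exponents \cite{BV}.

\subsection{Floquet Theory and Admissible Exponents}

Floquet's theorem writes the transition matrix of a periodic system as $L_te^{tB}$ with $L$ periodic. The analogous statement is false for quasi-periodic systems. Classical positive results assume Diophantine frequencies together with a spectral or smallness condition \cite{JS,Eliasson}. For controllable and observable Riccati equations with constant coefficients, it is shown in \cite{BDM} that
\begin{equation}\label{bdm}
E_t(Q)=e^{tB}\,\Big[I+(Q-P)\int_0^te^{uB'}Se^{uB}\,du\Big]^{-1},\qquad B=A-PS,
\end{equation}
where the second factor is bounded in time. We ask which exponents can be made to appear in a formula of this kind.

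Let $B:\RR\to\Ma_r$ be bounded and measurable, with transition matrix $\Psi_{s,t}$. We call $B$ an \emph{admissible exponent} of $(A,H)$ if there are covariances $(R,\Sigma)$ and a regular $L:\RR\to\Ma_r$ such that
\begin{equation}\label{adm}
E_{s,t}=L_t\,\Psi_{s,t}\,L_s^{-1}\qquad\text{for all }s\leq t .
\end{equation}
For constant $B$, this says that the filter has the time-invariant drift matrix $B$ in the coordinates $L_t^{-1}x$.

\begin{theo}[Inverse Floquet Theorem]\label{theo-intro}
Let $(A,H)$ be bounded and uniformly observable. A constant matrix $B$ is an admissible exponent if and only if
\begin{equation}\label{crit-const}
\varsigma(B)<0\qquad\text{and}\qquad-\tr(B)>\ell_A .
\end{equation}
In this case the covariances and the regular function $L$ can be chosen so that, for every $Q\in\Sa_r^0$ and $t\geq0$,
$$
E_t(Q)=L_t\,e^{tB}\,\CC_t(Q)^{-1}\qquad\text{with}\qquad\sup_{t\geq0}\Vert\CC_t(Q)^{-1}\Vert<\infty,
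$$
where $\CC_t$ is affine in $Q$.
\end{theo}

Section~\ref{sec-main} gives the criterion for time-varying $B$, together with its periodic and quasi-periodic forms. Section~\ref{sec-app} compares it with Kalman's inequality and treats regulators. The proofs occupy Sections~\ref{sec-proof} and~\ref{sec-qp}.

\section{A Characterization of the Admissible Exponents}\label{sec-main}

\begin{theo}\label{theo-main}
Let $(A,H)$ be bounded and uniformly observable. A bounded measurable $B$ is an admissible exponent if and only if there are $\alpha\geq1$ and $\beta>0$ such that, for all $s\leq t$,
\begin{equation}\label{crit}
\Vert\Psi_{s,t}\Vert\leq\alpha\,e^{-\beta(t-s)}\qquad\text{and}\qquad
\det\Psi_{s,t}\leq\alpha\,e^{-\beta(t-s)}\,e^{-\ell(\Phi_{s,t})} .
\end{equation}
When (\ref{crit}) holds, for every sufficiently large $T_*$ we can achieve (\ref{adm}) with $P_{kT_*}=L_{kT_*}=I$ for all $k\in\ZZ$. If $A$, $H$ and $B$ are $T_*$-periodic, then $R$, $\Sigma$, $P$ and $L$ can be taken $T_*$-periodic.

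In addition, there is then some $\kappa>0$ such that for all $Q\in\Sa^0_r$ and $t\geq0$,
\begin{equation}\label{floq}
E_t(Q)=L_t\,\Psi_{0,t}\,\CC_t(Q)^{-1}\qquad\text{and}\qquad\Vert\CC_t(Q)^{-1}\Vert\leq1+\Vert Q-I\Vert/\kappa,
\end{equation}
where $\CC_t(Q):=I+(Q-I)\,\SS_t$ and $\SS_t:=\int_0^tE_u'S_uE_u\,du$.
\end{theo}

For constant $B$ we have $\det\Psi_{s,t}=e^{(t-s)\tr(B)}$, so (\ref{crit}) is equivalent to (\ref{crit-const}). This gives Theorem~\ref{theo-intro}.

The next result restores Floquet's theorem for quasi-periodic models. Let $\TT^d:=\RR^d/\ZZ^d$, and let $\omega\in\RR^d$ have rationally independent entries. A function is \emph{$\omega$-quasi-periodic} if it has the form $t\mapsto F(t\omega)$ with $F$ continuous on $\TT^d$.

\begin{theo}\label{theo-qp}
Let $d\geq2$, and let $(A,H)$ be $\omega$-quasi-periodic and uniformly observable. If the constant matrix $B$ satisfies (\ref{crit-const}), then (\ref{adm}) and (\ref{floq}) hold with $\omega$-quasi-periodic $R$, $\Sigma$, $P$ and $L$.
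\end{theo}

These theorems prescribe the closed loop up to the change of coordinates $L$; they do not prescribe the gain. The covariances on a block $[kT_*,(k+1)T_*]$ depend on the model over the whole block, so the construction is not causal. We do not optimize $T_*$ or the bounds on $R^{\pm1}$, $\Sigma^{\pm1}$ and $L^{\pm1}$, which may be large. In Theorem~\ref{theo-qp} we claim continuity on the torus and no further smoothness.

\subsection{A Two-Dimensional Example}

Take $A=-I$ and $H=I$ in dimension two, so that $\ell_A=2$. By Theorem~\ref{theo-intro}, $B=\diag(-1/10,-2)$ is admissible. An optimal filter can therefore have a mode that decays ten times more slowly than every mode of the signal. If $\Sigma=I$ is imposed, then $A-P_tS_t=-I-P_t$ and $\Vert E_{s,t}\Vert\leq e^{-(t-s)}$ for every $R$. So the freedom to choose $\Sigma$ cannot be dropped.

The mechanism can be seen by hand. Let $q=(e^T,1)'$. In the moving frame of Section~\ref{sec-tun}, raise the covariance from $I$ to $I+qq'$, observe the second coordinate with unit Gramian, and wait until time $T$. By (\ref{step}) below, the final covariance is at most $3I$ and the transition matrix is
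$$
e^{-T}\big[I+(I+qq')e_2e_2'\big]^{-1}=\begin{pmatrix}e^{-T}&-1/3\\0&e^{-T}/3\end{pmatrix}.
$$
Its singular values are of order $1$ and $e^{-2T}$. All the contraction has moved to one direction, while the determinant has changed only by a factor $3$.

\section{Applications of the Criterion: Optimal Pole Placement}\label{sec-app}

\subsection{The Existing Constraint for Constant Weights}

Let $A$, $H$, $R$ and $\Sigma$ be constant, with $r_0=1$, and let $B=A-PS$. Kalman's inequality \cite{K64} reads
\begin{equation}\label{kalman}
|\det(i\xi I-B)|\geq|\det(i\xi I-A)|\qquad\text{for every }\xi\in\RR .
\end{equation}
This is one constraint for each frequency. For instance, expanding at $\xi=\infty$ gives $\tr(B^2)\geq\tr(A^2)$. With $A=\diag(0,-10)$ and $H=(1,1)$, no constant covariances give two poles of real part $-6$, since $72<100$.

\subsection{Periodic Weights and Regulators}

Integrating factor by factor gives the standard identity, valid for $A,B\in\Ma_r$,
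$$
\frac1\pi\int_\RR\log\left|\frac{\det(i\xi I-B)}{\det(i\xi I-A)}\right|d\xi=\sum_j|\re\lambda_j(B)|-\sum_j|\re\lambda_j(A)| .
$$
Theorem~\ref{theo-main} therefore has the following consequence, for any number of outputs.

\begin{cor}
Let $(A,H)$ be constant and observable, and let $B\in\Ma_r$. There are $T_*>0$ and $T_*$-periodic covariances with monodromy matrix $E_{0,T_*}=e^{T_*B}$ if and only if $B$ is Hurwitz and
$$
\int_\RR\log\left|\frac{\det(i\xi I-B)}{\det(i\xi I-A)}\right|d\xi>0 .
$$
In that case every sufficiently large period $T_*$ can be used.
\end{cor}

With periodic weights, the pointwise condition (\ref{kalman}) is thus replaced by its logarithmic integral. In the preceding example $B=-6I$ becomes admissible, since $12>10$.

Now consider a control system $\dot x_t=A_tx_t+C_tu_t$ with bounded measurable coefficients and the infinite-horizon cost $\int(x_t'R_tx_t+u_t'\Sigma_tu_t)\,dt$. Assume it is uniformly controllable, meaning that $(A_{-t}',C_{-t}')$ satisfies (\ref{obs}).

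\begin{cor}
For such a system and a bounded measurable $B$, the following are equivalent.
\begin{enumerate}
\item For some regular positive definite weights $(R,\Sigma)$, the optimal closed loop is carried to $\dot z_t=B_tz_t$ by a regular change of coordinates.
\item The inequalities (\ref{crit}) hold for some $\alpha\geq1$ and $\beta>0$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $P$ and $E$ be the steady state and the semigroup of the model $(A_{-t}',C_{-t}',R_{-t},\Sigma_{-t})$. The optimal control is $u_t=-\Sigma_t^{-1}C_t'P_{-t}x_t$, and its closed-loop transition matrix is $E_{-t,-s}'$. The transition matrices of $A_{-t}'$ and $B_{-t}'$ are $\Phi_{-t,-s}'$ and $\Psi_{-t,-s}'$. This substitution leaves (\ref{crit}) unchanged, so Theorem~\ref{theo-main} applies.
\end{proof}

\section{Proof of Theorem~\ref{theo-main}}\label{sec-proof}

\subsection{The Two Constraints and the Semigroup Formula}

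\begin{prop}\label{prop-nec}
For any covariances, the inequalities (\ref{crit}) hold with $E_{s,t}$ in place of $\Psi_{s,t}$. If $P_0=I$, then $E_t(Q)=E_t\,\CC_t(Q)^{-1}$, and the bound in (\ref{floq}) holds.
\end{prop}
\begin{proof}
Choose $\kappa\in(0,1]$ with $R_t\geq\kappa P_tS_tP_t$ for all $t$. From (\ref{ric}),
\begin{equation}\label{lyap}
\partial_t\big(E_{s,t}'P_t^{-1}E_{s,t}\big)=-E_{s,t}'\big(S_t+P_t^{-1}R_tP_t^{-1}\big)E_{s,t}.
\end{equation}
Since $P$ and $R$ are regular, this gives uniform exponential decay.

Fix $s$ and set
$$
X_t:=P_t+\Phi_{s,t}P_s\Phi_{s,t}',\qquad f(t):=\log\frac{\det E_{s,t}\,\det X_t}{\det\Phi_{s,t}\,\det P_t}.
$$
We have $f(s)=r\log2$ and $\partial_tX=AX+XA'+R-PSP$. Liouville's formula and $X\geq P$ give
\begin{align*}
\partial_tf&=-\tr(PS)+\tr\big[(X^{-1}-P^{-1})(R-PSP)\big]\\
&=-\tr\big[(P^{-1}-X^{-1})R\big]-\tr\big[X^{-1}PSP\big]\;\leq\;-\kappa\tr(PS).
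\end{align*}
By (\ref{obs}) and regularity, the integral of $\tr(PS)$ over any interval of length $\tau$ is bounded below by a positive constant. Also, $X_t$ dominates a fixed positive multiple of $I+\Phi_{s,t}\Phi_{s,t}'$. So (\ref{ell}) shows that $\log\det E_{s,t}+\ell(\Phi_{s,t})-f(t)$ is bounded above. This proves the volume inequality.

Now let $P_0=I$. Integrating (\ref{lyap}) gives $(1+\kappa)\SS_t\leq I$. Suppose $\CC_t(Q)x=z$, and put $y=\SS_tx$. Then
$$
y'z=x'\SS_tx+y'Qy-|y|^2\geq\kappa|y|^2 .
$$
Hence $|y|\leq|z|/\kappa$. Since $x=z-(Q-I)y$, the matrix $\CC_t(Q)$ is invertible with the stated bound.

The rest is the computation behind (\ref{bdm}) in \cite{BDM}. Put $F_t:=E_t\,\CC_t(Q)^{-1}$ and $\Delta_t:=F_t(Q-I)E_t'$. Differentiation gives
$$
\partial_tF=(A-(P+\Delta)S)F,\qquad\partial_t\Delta=(A-PS)\Delta+\Delta(A-PS)'-\Delta S\Delta .
$$
So $P+\Delta$ solves (\ref{ric}) from $Q$, and $F_t=E_t(Q)$.
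\end{proof}

\subsection{Tunings and Steering Stages}\label{sec-tun}

Put $a:=\sup_t\Vert A_t\Vert$. From now on $c\geq1$ is a constant that may change from line to line. It depends only on $r$, $r_0$, $\tau$, $w$, $a$ and $\sup_t\Vert H_t\Vert$. We write $X\asymp Y$ for $Y/c\leq X\leq cY$, for numbers or symmetric matrices. A quantity ``bounded in terms of'' some parameters may also depend on this list, but never on the starting time.

Let $\chi(u):=6u(1-u)$ on $[0,1]$, so that $\int_0^1\chi=1$. After tripling $\tau$ and decreasing $w$, we may assume that (\ref{obs}) holds both with and without the weight $\chi((u-s)/\tau)$ in the integral.

We first allow degenerate covariances. A \emph{tuning} on $[s,t]$ is a pair $(R,\Theta)$ of bounded measurable positive semi-definite functions, used in (\ref{ric}) with $S=H'\Theta H$. Its \emph{size} is the larger of their uniform norms. Writing the drift of (\ref{ric}) as $(A-PS)P+P(A-PS)'+R+PSP$, and then dropping $-PSP$ from (\ref{ric}), gives respectively the two inequalities
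\begin{equation}\label{apriori}
E_{s,u}(Q)\,Q\,E_{s,u}(Q)'\;\leq\;\phi_{s,u}(Q)\;\leq\;\Phi_{s,u}Q\Phi_{s,u}'+\int_s^u\Phi_{v,u}R_v\Phi_{v,u}'\,dv .
\end{equation}
So $\phi_{s,u}(I)^{\pm1}$ and $E_{s,u}(I)^{\pm1}$ are bounded in terms of $t-s$ and the size.

A tuning \emph{attains} $G$ if $\phi_{s,t}(I)=I$ and $E_{s,t}(I)=G$. In that case $\Vert G\Vert\leq1$ by (\ref{apriori}). Attained matrices multiply when tunings are concatenated.

In the \emph{frame anchored at $s_0$}, we replace $P_u$ by $\Phi_{s_0,u}^{-1}P_u(\Phi_{s_0,u}')^{-1}$ and $E_{u,v}$ by $\Phi_{s_0,v}^{-1}E_{u,v}\Phi_{s_0,u}$. This removes $A$ from the equations. We use two kinds of \emph{phases}, described in such a frame.
\begin{itemize}
\item An \emph{inflation phase} on $[u_0,u_0+1]$ has $\Theta=0$ and $R_u=\chi(u-u_0)\Phi_{s_0,u}\Delta\Phi_{s_0,u}'$ with $\Delta\geq0$. It adds $\Delta$ to the covariance, and its transition matrix is $I$.
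\item An \emph{observation phase} has $R=0$. It adds its Gramian $W=\int\Phi_{s_0,u}'S_u\Phi_{s_0,u}\,du$ to the inverse covariance. The zero tuning is a special case.
\end{itemize}
A \emph{step} is an inflation phase followed by an observation phase of length $\tau$. Its length is $h:=1+\tau$. The inflation may raise the covariance to any $Q\in\Sa_r^+$ that dominates its current value. The step then has
\begin{equation}\label{step}
\text{final covariance }\ (Q^{-1}+W)^{-1}\qquad\text{and}\qquad\text{transition matrix }\ (I+QW)^{-1}.
\end{equation}
This is the analogue of (\ref{bdm}) for $R=0$, and is checked by differentiation.

We also need a local factorization. Let $D=\diag(1,\dots,r)$. For $Z$ in a small closed ball $\Ua\subset\Ma_r$ centred at $I$, we have $DZ=V\Lambda V^{-1}$, where $V$ and the positive diagonal matrix $\Lambda$ are smooth in $Z$. Hence
\begin{equation}\label{three}
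Z=\Upsilon_3(Z)\Upsilon_2(Z)\Upsilon_1(Z),\qquad(\Upsilon_3,\Upsilon_2,\Upsilon_1):=\big(D^{-1},\,V\Lambda V',\,(VV')^{-1}\big),
\end{equation}
with smooth maps $\Upsilon_i:\Ua\to\Sa_r^+$.

A \emph{stage of order $p$} consists of $m:=3p+4$ steps followed by one inflation phase. Its length is $\tau_p:=mh+1$. In each of its observation phases $[u_0,u_0+\tau]$ we take $\Theta_u=\theta\,\chi((u-u_0)/\tau)\,I$. Let $\Phi_k$ be the transition matrix of $A$ across the $k$-th step, and $\Phi_{m+1}$ the one across the last phase. Let $W_k$ be the Gramian of the $k$-th step, in the frame anchored at the start of that step. By (\ref{obs}), the constant $\theta$ can be fixed so that
\begin{equation}\label{theta}
I/c\leq W_k^{-1}\leq I\qquad\text{and}\qquad\Phi_kW_k^{-1}\Phi_k'\leq e^{-2a}I/2 .
\end{equation}
The \emph{stage matrix} $M\in\Ga_r^+$ is defined by
$$
M_0:=I,\qquad M_k:=\Phi_kW_k^{-1}(M_{k-1}')^{-1},\qquad M:=\Phi_{m+1}M_m .
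$$
These matrices depend only on the model along the stage. They and their inverses are bounded in terms of $p$.

\begin{lem}\label{lem-steer}
For each $p\geq1$ there is $\gamma_p\in(0,1]$ with the following property. Let $Q\in\Sa_r^+$ and $K\in\Ga_r^+$ satisfy
\begin{equation}\label{small}
(1+\Vert Q\Vert)\,\Vert K\Vert\leq\gamma_p .
\end{equation}
Let $M^{-1}K=OY$ be the polar decomposition, and suppose that $O=Z_p\cdots Z_1$ with $Z_i\in\Ua$. Then for every $Z\in\Ua$, the inflations can be chosen so that the stage takes $Q$ to $I$ with transition matrix $KZ$.

The size of this tuning, and the Lipschitz constant in $Z$ of its covariance path in the uniform norm, are bounded in terms of $p$ and $\Vert K^{-1}\Vert$. On the middle third of the last phase, $R\geq I/c$.
\end{lem}
\begin{proof}
Let $X_1,\dots,X_m\in\Sa_r^+$ satisfy
\begin{equation}\label{Xk}
(1+\Vert Q\Vert)X_1\leq I/2\qquad\text{and}\qquad X_k\leq I/2\quad(k\geq2).
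\end{equation}
In the $k$-th step, inflate to $Q_k:=X_k^{-1}-W_k^{-1}$. This is allowed: $Q_1\geq Q$ and $Q_k\geq I$, while by (\ref{step}) and (\ref{theta}) every step ends with a covariance at most $e^{-2a}I/2$ in the original coordinates. The last phase can then bring the covariance to $I$, with an increment $\Delta\geq e^{-2a}I/2$. This gives the lower bound on $R$.

By (\ref{step}), the $k$-th step has transition matrix $\Phi_kW_k^{-1}X_k$ in the original coordinates. Put $Y_k:=M_{k-1}'X_kM_{k-1}$. Then $\Phi_kW_k^{-1}X_kM_{k-1}=M_kY_k$, so by induction the stage has transition matrix $MY_m\cdots Y_1$. For $\delta>0$ choose
$$
Y_1=\frac{\delta\,\Upsilon_1(Z)}{1+\Vert Q\Vert},\qquad Y_2=\delta\,\Upsilon_2(Z),\qquad Y_3=\delta\,\Upsilon_3(Z),\qquad Y_4=(1+\Vert Q\Vert)\,\delta^{1-m}\,Y,
$$
and $Y_{3i+1+j}=\delta\,\Upsilon_j(Z_i)$ for $1\leq i\leq p$ and $1\leq j\leq3$. By (\ref{three}), $MY_m\cdots Y_1=MOYZ=KZ$.

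A small $\delta$, chosen in terms of $p$, ensures (\ref{Xk}) for $k\neq4$. Since $\Vert Y\Vert\leq\Vert M^{-1}\Vert\Vert K\Vert$, a small $\gamma_p$ then ensures it for $k=4$. Finally, (\ref{small}) gives $\Vert Q\Vert\leq\Vert K^{-1}\Vert$. So the $Q_k$ and their derivatives in $Z$ are bounded in terms of $p$ and $\Vert K^{-1}\Vert$. The explicit form of the phases gives the remaining bounds.
\end{proof}

Every $O\in SO(r)$ is the exponential of a matrix of norm at most $\pi$. So there is $p_0$ such that every such $O$ is a product of $p_0$ elements of $\Ua$. Put $\bar\tau:=\tau_{p_0}$ and $\gamma:=\gamma_{p_0}/2$. Taking $Q=Z=I$ in the lemma, we find that
\begin{equation}\label{ball}
\text{every $K\in\Ga_r^+$ with $\Vert K\Vert\leq\gamma$ is attained on every interval of length $\bar\tau$.}
\end{equation}
The parameter $Z$ lets us make a tuning non-degenerate without changing the attained matrix.

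\begin{lem}\label{lem-reg}
Suppose a tuning attains $G$ on $[s,t]$ and ends with a stage given by Lemma~\ref{lem-steer}, with $Z=I$. Then $G$ is attained on $[s,t]$ by a tuning for which $R^{\pm1}$ and $\Theta^{\pm1}$ are bounded in terms of $t-s$, $p$, $\Vert K^{-1}\Vert$ and the size of the given tuning.
\end{lem}
\begin{proof}
All bounds below are in terms of the listed quantities. Write $G=KG_0$. Varying $Z\in\Ua$ in the last stage gives tunings $(R^Z,\Theta)$ that attain $KZG_0$, with covariance paths $P^Z$. For $0<\delta\leq1$ the tuning
$$
\big(R^Z+\delta P^ZH'HP^Z,\ \Theta+\delta I\big)
$$
has the same covariance path $P^Z$. Its transition matrices $E^{\delta,Z}$ satisfy
$$
E^{\delta,Z}_{s,t}=KZG_0-\delta\int_s^tE^{\delta,Z}_{u,t}\,P^Z_uH_u'H_u\,E^{0,Z}_{s,u}\,du=:K\big(Z+e_\delta(Z)\big)G_0 .
$$
By Lemma~\ref{lem-steer} and Gronwall's inequality, the integrand is bounded and Lipschitz in $Z$, uniformly in $\delta$. For small $\delta$, the map $Z\mapsto I-e_\delta(Z)$ is therefore a contraction of $\Ua$. Its fixed point gives a tuning, again written $(R,\Theta)$, which attains $G$ and has $\Theta\geq\delta I$. Let $P$ be its covariance path.

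Let $J$ be the middle third of the last phase. Take a $C^1$ function $f$ with $f(s)=f(t)=0$, with $\dot f=1$ outside $J$, and with $|f|+|\dot f|\leq c(t-s)$. Put $\rho:=1+\eta f$. For small $\eta>0$, the path $\rho P$ solves the Riccati equation of
$$
(\rho R+\dot\rho P,\ \Theta/\rho).
$$
The product $PS$ and the end values of the path are unchanged, so this pair attains $G$. Its first component is at least $\eta P$ outside $J$. On $J$ it is at least $I/c$ when $\eta$ is small.
\end{proof}

\subsection{Concentrating the Contraction in One Direction}

We first show that any $r$ consecutive steps can observe, one at a time, the vectors of a well-conditioned basis.

\begin{lem}\label{lem-rank}
Let $\eta>0$, and consider $r$ consecutive steps in the frame anchored at their starting time $s$. There are vectors $v_1,\dots,v_r$ and a choice of $\Theta$, bounded in terms of $\eta$, whose Gramians $W_j$ satisfy
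$$
\Vert W_j-v_jv_j'\Vert\leq\eta\qquad\text{and}\qquad\sum_jv_jv_j'\asymp I .
$$
The constant in the last relation does not depend on $\eta$.
\end{lem}
\begin{proof}
Suppose $v_1,\dots,v_{j-1}$ are chosen, and let $x$ be a unit vector orthogonal to them. On the $j$-th observation phase, $\Vert H_u\Phi_{s,u}\Vert\leq c$ and $\int|H_u\Phi_{s,u}x|^2du\geq1/c$. So for some coordinate vector $e\in\RR^{r_0}$, the vector $b_u:=\Phi_{s,u}'H_u'e$ satisfies $|b_u'x|\geq1/c$ on a set of times of measure at least $1/c$.

Split the ball $\{|b|\leq c\}$ into finitely many Borel cells, on each of which $bb'$ varies by at most $\eta$. On some subset $J$ of the above times, with $|J|^{-1}$ bounded in terms of $\eta$, the vector $b_u$ stays in one cell. Take $\Theta=|J|^{-1}1_J\,ee'$ and $v_j=b_u$ for some $u\in J$. Then $\Vert W_j-v_jv_j'\Vert\leq\eta$ and $|v_j|\leq c$. Moreover $v_j$ is at distance at least $1/c$ from the span of its predecessors. Hence $|\det(v_1,\dots,v_r)|\geq1/c$, which gives the last relation.
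\end{proof}

The next lemma is the central step.

\begin{lem}\label{lem-conc}
Let $s\in\RR$ and $T\geq2rh$. Some tuning on $[s,s+T+\bar\tau]$, with size bounded in terms of $T$, attains a matrix $G$ such that
$$
\sigma_i(G)\geq1/c\quad(i<r)\qquad\text{and}\qquad\sigma_r(G)\geq e^{-\ell(\Phi_{s,s+T})}/c .
$$
The constant $c$ does not depend on $T$.
\end{lem}
\begin{proof}
Work in the frame anchored at $s$. Put $\Phi:=\Phi_{s,s+T}$, $\Gamma:=\Phi'\Phi$ and $\ell:=\ell(\Phi)$. Place $r$ steps at each end of $[s,s+T]$, with the zero tuning in between. Apply Lemma~\ref{lem-rank} to both groups, with an $\eta$ to be fixed later, and transport the second group to the present frame. This gives vectors $v_1,\dots,v_{2r}$ with
$$
\sum_{j\leq r}v_jv_j'\asymp I\qquad\text{and}\qquad\sum_{j>r}v_jv_j'\asymp\Gamma .
$$
We first compute as if the $j$-th Gramian were exactly $v_jv_j'$. Scaling $\Theta$ multiplies it by any positive number.

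\smallskip
\emph{Reference covariances.} For $0\leq j\leq2r$ define $\Pi_j\in\Sa_r^+$ by
$$
\Pi_j^{-1}:=(I+\Gamma^{-1})^{-1}+\sum_{j<i\leq r}v_iv_i'+\sum_{r<i\leq j}v_iv_i' .
$$
The first term is dominated by both $I$ and $\Gamma$. Therefore
\begin{equation}\label{ends}
\Pi_0\asymp I,\qquad\Pi_r=I+\Gamma^{-1},\qquad\Pi_{2r}\asymp\Gamma^{-1}.
\end{equation}
Set $g_j:=\mu_jv_j$, $x_j:=(g_j'\Pi_{j-1}g_j)^{1/2}$ and $y_j:=(g_j'\Pi_jg_j)^{1/2}$. Choose $\mu_j>0$ so that $x_j=1$ for $j\leq r$, and $y_j=1$ for $j>r$.

The difference $\Pi_j^{-1}-\Pi_{j-1}^{-1}$ equals $-v_jv_j'$ for $j\leq r$ and $v_jv_j'$ for $j>r$. For $J\in\Sa_r^+$ and $q=v'J^{-1}v$, we have $v'(J+vv')^{-1}v=q/(1+q)$ and $\det(J+vv')=(1+q)\det J$. It follows that for every $j$,
\begin{equation}\label{sm}
\mu_j\geq1,\qquad x_j\geq1,\qquad\Pi_{j-1}^{-1}+g_jg_j'\geq\Pi_j^{-1},\qquad\frac{x_j^2}{y_j^2}=\frac{\det\Pi_{j-1}}{\det\Pi_j}.
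\end{equation}
The last identity telescopes. With (\ref{ends}) and (\ref{ell}), it gives
\begin{equation}\label{tele}
\prod_{j=1}^{2r}x_j^2=\frac{\det\Pi_r}{\det\Pi_{2r}}\asymp e^{\ell}\det\Phi
\qquad\text{and}\qquad
\prod_{j=1}^{2r}y_j^2=\frac{\det\Pi_r}{\det\Pi_0}\asymp\frac{e^{\ell}}{\det\Phi}.
\end{equation}

\smallskip
\emph{The inflations.} Let $U_1:=I$. For $j\geq2$, let $U_j$ be a symmetric orthogonal matrix (a reflection or the identity) that maps the unit vector $\Pi_{j-1}^{1/2}g_j/x_j$ to the unit vector $\Pi_{j-1}^{1/2}g_{j-1}/y_{j-1}$. Then
\begin{equation}\label{link}
g_{j-1}'\,\Pi_{j-1}^{1/2}U_j\Pi_{j-1}^{1/2}\,g_j=y_{j-1}x_j .
\end{equation}
By (\ref{ends}) there is $c_0\in[1,c]$ with $c_0\Pi_0\geq I$. Put $c_j:=4^jc_0$. Given signs $\epsilon_j=\pm1$, inflate in the $j$-th step to
$$
Q_j:=c_j\,\Pi_{j-1}^{1/2}(2I+\epsilon_jU_j)\Pi_{j-1}^{1/2},\qquad\text{so that}\qquad c_j\Pi_{j-1}\leq Q_j\leq3c_j\Pi_{j-1}.
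$$
We have $Q_1\geq I$. By (\ref{sm}), the $j$-th step ends at the covariance
\begin{equation}\label{feas}
(Q_j^{-1}+g_jg_j')^{-1}\leq3c_j\big(\Pi_{j-1}^{-1}+g_jg_j'\big)^{-1}\leq3c_j\Pi_j .
\end{equation}
For $j<2r$ this is at most $\frac34Q_{j+1}$, so all the inflations are allowed. For $j=2r$, (\ref{ends}) shows that the final covariance is at most $cI$ in the original coordinates.

\smallskip
\emph{The transition matrix.} Let $E$ be the transition matrix over $[s,s+T]$ in the original coordinates. By (\ref{step}),
$$
E^{-1}=(I+Q_1g_1g_1')\cdots(I+Q_{2r}g_{2r}g_{2r}')\,\Phi^{-1}.
$$
Since $x_j\geq1$, we have $1+g_j'Q_jg_j\asymp x_j^2$. So (\ref{tele}) gives $\det E\asymp e^{-\ell}$ for every choice of signs.

Next, average $\epsilon_1\cdots\epsilon_{2r}E^{-1}$ over all choices of signs. The $j$-th factor is affine in $\epsilon_j$ and involves no other sign, so only the coefficient of $\epsilon_1\cdots\epsilon_{2r}$ remains. By (\ref{link}) the average is
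$$
\Big(\prod_{j=1}^{2r}c_j\Big)\Big(\prod_{j=2}^{2r}y_{j-1}x_j\Big)\,\Pi_0g_1\,g_{2r}'\Phi^{-1}.
$$
By (\ref{ends}), $|\Pi_0g_1|\asymp x_1$ and $|g_{2r}'\Phi^{-1}|\asymp y_{2r}$. The norm of the average is thus comparable to $\prod_jx_jy_j\asymp e^{\ell}$. Hence some choice of signs gives
\begin{equation}\label{two}
\Vert E^{-1}\Vert\geq e^{\ell}/c\qquad\text{and}\qquad\det E\geq e^{-\ell}/c .
\end{equation}

\smallskip
\emph{Conclusion.} The quantities $\mu_j$, $g_j$, $Q_j^{\pm1}$ and $\Phi^{\pm1}$ are bounded in terms of $T$, uniformly in $\eta$. The true Gramians differ from $g_jg_j'$ by at most $\mu_j^2e^{2aT}\eta$. We can therefore fix $\eta$ in terms of $T$ so that, with the true Gramians and the same $Q_j$, the inflations remain allowed. We can also ensure that (\ref{two}) and the bound on the final covariance persist with $2c$ in place of $c$.

A stage of order $p_0$ with $K=I/c$ and $Z=I$ now returns the covariance to $I$. The whole tuning attains $G=KE$. By (\ref{two}),
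$$
\sigma_1(G)\cdots\sigma_{r-1}(G)=\Vert G^{-1}\Vert\det G\geq1/c\qquad\text{and}\qquad\det G\geq e^{-\ell}/c .
$$
All singular values of an attained matrix are at most $1$, and the lemma follows.
\end{proof}

\subsection{Sharing Out the Contraction}

Constants may now also depend on $\alpha$, $\beta$ and $\sup_t\Vert B_t\Vert$.

\begin{prop}\label{prop-block}
Assume (\ref{crit}). There are $T_0$ and $\nu$ with the following property. Let $T_*\geq T_0$ and $s\in\RR$, and let $G\in\Ga_r^+$ have the same singular values as $\Psi_{s,s+T_*}$. Then $G$ is attained on $[s,s+T_*]$ by a tuning made of at most $\nu$ phases, whose types and endpoints depend only on $s$ and $T_*$. This tuning ends with a stage of order $p_0$ given by Lemma~\ref{lem-steer}, with $Z=I$. Its size, and $\Vert K^{-1}\Vert$ for that stage, are bounded in terms of $T_*$.
\end{prop}
\begin{proof}
Fix an integer $n>2r^2a/\beta$, and define $T$ by $T_*=n(T+2\bar\tau)+\bar\tau$. We alternate $n+1$ stages as in (\ref{ball}), attaining $K_1,\dots,K_{n+1}$, with $n$ tunings from Lemma~\ref{lem-conc}, attaining $G_1,\dots,G_n$. Let $s_j$ be the starting time of the tuning for $G_j$, and put $\ell_j:=\ell(\Phi_{s_j,s_j+T})\in[0,raT]$.

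Write $G=UDV$ and $G_j=U_jD_jV_j$, with positive diagonal $D,D_j$ and the other factors in $SO(r)$. We may put the smallest entry of $D_j$ in any position $i(j)\in\{1,\dots,r\}$. Choose
$$
K_1=\gamma V_1'V,\qquad K_j=\gamma V_j'U_{j-1}'\quad(2\leq j\leq n),\qquad K_{n+1}=\gamma^{-n}\,UD(D_1\cdots D_n)^{-1}U_n' .
$$
Then $K_{n+1}G_nK_n\cdots G_1K_1=G$, and $\Vert K_{n+1}^{-1}\Vert\leq\Vert D^{-1}\Vert$. It remains to arrange $\Vert K_{n+1}\Vert\leq\gamma$. By Lemma~\ref{lem-conc}, there is a constant $c_*$ independent of $T$ such that this holds as soon as
\begin{equation}\label{bins}
\sum_{j:\,i(j)=i}\ell_j\;\leq\;b_i:=-\log D(i,i)-c_*n\qquad\text{for }i=1,\dots,r .
\end{equation}

Apply the first inequality of (\ref{crit}) on the whole interval. Apply the second on each $[s_j,s_j+T]$ and on each of the $n+1$ gaps. This gives
$$
b_i\geq n(\beta T-c)\qquad\text{and}\qquad\sum_ib_i\geq\sum_j\ell_j+n(\beta T-c).
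$$
When $T_*$ is large, $T\geq2rh$ and $\beta T\geq2c$. Then every $b_i$ is non-negative, and $\sum_ib_i-\sum_j\ell_j\geq r^2aT$.

Regard the $b_i$ as the capacities of $r$ bins, and place the loads $\ell_j$ one at a time. The total unused capacity is always at least $r^2aT$. So some bin always has room $raT\geq\ell_j$ for the next load. This produces indices $i(j)$ that satisfy (\ref{bins}). The number of phases depends only on $n$, $r$ and $p_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo-main}}]
If $B$ is admissible, then (\ref{crit}) follows from Proposition~\ref{prop-nec} and the regularity of $L$.

Conversely, assume (\ref{crit}) and let $T_*\geq T_0$. On each block $[kT_*,(k+1)T_*]$, apply Proposition~\ref{prop-block} with $G=\Psi_{kT_*,(k+1)T_*}$, and then Lemma~\ref{lem-reg}. The bounds do not depend on $k$. So the concatenated tuning defines regular covariances $R$ and $\Sigma=\Theta^{-1}$. By (\ref{apriori}) the concatenated covariance path is a regular solution of (\ref{ric}), hence it is the steady state. It satisfies
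$$
P_{kT_*}=I\qquad\text{and}\qquad E_{kT_*,(k+1)T_*}=\Psi_{kT_*,(k+1)T_*}.
$$
On the $k$-th block put $L_t:=E_{kT_*,t}\,\Psi_{kT_*,t}^{-1}$. This function is regular and equals $I$ at both ends of each block, so (\ref{adm}) holds. If the data are $T_*$-periodic, we use the same tuning on every block. Finally, (\ref{floq}) follows from Proposition~\ref{prop-nec}.
\end{proof}

\section{Proof of Theorem~\ref{theo-qp}}\label{sec-qp}

The choices in Lemmas~\ref{lem-rank} and~\ref{lem-conc} are not continuous in the model. We make them locally on the torus, and use steering stages to repair the errors caused by patching. In dimension $r\geq3$ the repair rests on the following theorem of Calder and Siegel \cite{CS}; see also \cite{SW}.

\begin{quote}
\emph{Let $\mathcal N$ be a closed Riemannian manifold with finite fundamental group, and let $q\geq0$. There is $b<\infty$ such that any two homotopic maps from a finite $q$-dimensional complex to $\mathcal N$ are joined by a homotopy in which every point traces a path of length at most $b$.}
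\end{quote}

\begin{lem}\label{lem-width}
Let $r\neq2$. There is $p=p(r,d)$ such that every null-homotopic continuous map $\TT^{d-1}\to SO(r)$ is a product of $p$ continuous maps with values in $\Ua$.
\end{lem}
\begin{proof}
The case $r=1$ is trivial. For $r\geq3$ the fundamental group of $SO(r)$ is finite. Use a bi-invariant metric, and take a homotopy from the constant map $I$ whose paths have length at most $b$. Sample it on a fine partition of $[0,1]$, and join consecutive values by minimizing geodesics. The new paths have length at most $b$, and the lengths of their pieces are continuous on $\TT^{d-1}$. Their constant-speed parametrizations therefore form a homotopy. Its increments between the times $i/p$ lie within distance $b/p$ of $I$, hence in $\Ua$ when $p$ is large.
\end{proof}

For $r=2$ we use angles instead. A null-homotopic continuous map $G$ from a torus to $\Ga_2^+$ has a continuous real angle $\angle G$, namely that of its orthogonal polar factor. It is unique up to a constant multiple of $2\pi$, and we may take $\angle(G^{-1})=-\angle G$. Write $\osc f:=\sup f-\inf f$. The sign of $\tr(G)$ is that of $\cos\angle G$, and a product of two positive definite matrices has positive trace. Consequently,
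\begin{equation}\label{angle}
\tr(G)>0\ \text{ everywhere}\ \Longrightarrow\ \osc\angle G\leq\pi,\qquad\text{and}\qquad
\osc\big(\angle(G_1G_2)-\angle G_1-\angle G_2\big)\leq\pi .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo-qp}}]
Regard $A$ and $H$ as functions on $\TT^d$. Each $y\in\TT^d$ defines a model along the orbit $y+t\omega$. Every orbit is dense, so these models satisfy (\ref{obs}) with the same constants and have the same values of $\sup_s\ell(\Phi_{s,s+T})$. Fix $\varepsilon>0$ such that $B+\varepsilon I$ still satisfies (\ref{crit-const}). Proposition~\ref{prop-block} applies to $B+\varepsilon I$, with $T_0$, $\nu$ and all bounds independent of $y$.

If $r\neq2$, take $p$ from Lemma~\ref{lem-width}. If $r=2$, take $p$ so large that all rotations by angles of modulus at most $(2\pi\nu+3\pi+1)/p$ belong to $\Ua$. Next fix $T\geq T_0$ with
\begin{equation}\label{Tlarge}
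\gamma_p\,e^{\varepsilon T}>4\,\Vert e^{\tau_pB}\Vert .
\end{equation}
By avoiding countably many values of $T$, we may assume that translation by $(T+\tau_p)\omega$ is uniquely ergodic on $\TT^d$.

\smallskip
\emph{A cross-section.} Since $d\geq2$, there are primitive vectors $k\in\ZZ^d$ for which $k\cdot\omega>0$ is arbitrarily small. Put
$$
T_*:=1/(k\cdot\omega)\qquad\text{and}\qquad\Ya:=\{y\in\TT^d:\ k\cdot y=0\bmod1\}\cong\TT^{d-1}.
$$
The map $(y,t)\mapsto y+t\omega$ presents $\TT^d$ as $\Ya\times[0,T_*]$ with its two ends glued. We construct tunings on $[0,T_*]$ that attain $e^{T_*B}$ and are jointly continuous in $(y,t)$.

Split $[0,T_*]$ into $n$ cycles. The $j$-th cycle consists of a \emph{free interval} of length $T_j$ followed by a stage of order $p$. Here $T_j=T$ for $j<n$, and $T\leq T_n<2T+\tau_p$. By the choice of $k$, we can make $n$ as large as we wish. Let $\Phi^{(j)}(y)$ be the transition matrix of $A$ across the $j$-th free interval, and let $M^{(j)}(y)$ be the $j$-th stage matrix. A continuous family of transition matrices, or of positive definite matrices, is null-homotopic in $\Ga_r^+$. Hence $\Phi^{(j)}$ and $M^{(j)}$ are null-homotopic, even as maps on all of $\TT^d$.

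The target of the $j$-th cycle is
$$
\Psi^{(j)}(y):=O_j(y)\,e^{(T_j+\tau_p)B}\,O_{j-1}(y)' .
$$
For $r\neq2$ we take $O_j=I$. For $r=2$ we let $O_j$ be the rotation by the angle $\sum_{i\leq j}(\psi_i-\bar\psi)$, where
$$
\psi_j:=\angle M^{(j)}+\angle\Phi^{(j)}\qquad\text{and}\qquad\bar\psi:=\frac1n\sum_{j=1}^n\psi_j .
$$
In both cases $O_0=O_n=I$, so $\Psi^{(n)}\cdots\Psi^{(1)}=e^{T_*B}$.

When $r=2$, the functions $\psi_j$ with $j<n$ can be taken to be the successive translates, by $(T+\tau_p)\omega$, of one continuous function on $\TT^d$. Also $\osc\psi_n$ is bounded independently of $n$. Unique ergodicity therefore gives $\osc\bar\psi\leq1$ for large $n$.

\smallskip
\emph{The free intervals.} For a tuning on the $j$-th free interval, started from the covariance $I$, let $G_j(y)$ be the transition matrix and $Q_j(y)$ the final covariance. Put
$$
q_j(y):=\frac{\gamma_p}{(1+\Vert Q_j(y)\Vert)\,\Vert\Psi^{(j)}(y)\,G_j(y)^{-1}\Vert}.
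$$
Fix $j<n$ and $y_0\in\Ya$. Proposition~\ref{prop-block} gives a tuning that attains $O_j(y_0)e^{T(B+\varepsilon I)}O_{j-1}(y_0)'$ in the model $y_0$. Its size is bounded independently of $j$, $y_0$ and $n$. By (\ref{Tlarge}) it has $q_j(y_0)>2$.

The component $R$ of this tuning is continuous in time and vanishes at the ends of the phases. Approximating $\Theta$ in $L^1$ within each observation phase, we can give $\Theta$ the same properties, without increasing the size or losing $q_j(y_0)>2$. The same pair of functions then gives $q_j(y)>2$ for all $y$ near $y_0$. By compactness there is an integer $N$ such that, for each $j<n$, every closed cube of side $1/N$ in $\Ya\cong\TT^{d-1}$ lies in one of these neighbourhoods.

We patch with shifted grids, as is usual in dimension theory. For the cycle $j<n$, cut $\Ya$ into cubes along the hyperplanes $y_i\in(j/n+\ZZ)/N$. On each cube use the corresponding local tuning, multiplied by a continuous cutoff with values in $[0,1]$. The cutoff vanishes on the boundary of the cube and equals $1$ at distance at least $1/(3nN)$ from it. On the last free interval use the zero tuning. These tunings are jointly continuous in $(y,t)$.

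A given coordinate $y_i$ is within $1/(3nN)$ of the $j$-th grid for at most one $j$. So for every $y$ we have $q_j(y)>2$ for all but at most $d$ values of $j$, counting $j=n$. For the exceptional values, (\ref{apriori}) gives a positive lower bound on $q_j(y)$ that does not depend on $n$. Hence $q:=q_1\cdots q_n\geq1$ on $\Ya$ when $n$ is large.

\smallskip
\emph{The stages.} Define the continuous maps
$$
K_j:=q^{-1/n}\,q_j\,\Psi^{(j)}G_j^{-1}.
$$
Then $(1+\Vert Q_j\Vert)\Vert K_j\Vert\leq\gamma_p$ and $K_nG_n\cdots K_1G_1=e^{T_*B}$. To apply Lemma~\ref{lem-steer} continuously in $y$, we must write the orthogonal polar factor of $(M^{(j)})^{-1}K_j$ as a product of $p$ continuous maps into $\Ua$. This factor is null-homotopic, so Lemma~\ref{lem-width} settles the case $r\neq2$.

Let $r=2$. The phases of the $j$-th free interval have types and endpoints independent of $y$. In each phase either $R$ or $\Theta$ vanishes. By (\ref{step}), $G_j$ is therefore $\Phi^{(j)}$ times at most $\nu$ continuous factors of the form $(I+QW)^{-1}$. Each of them has positive eigenvalues, so (\ref{angle}) gives
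$$
\osc\big(\angle G_j-\angle\Phi^{(j)}\big)\leq2\pi\nu .
$$
Moreover $\angle\Psi^{(j)}=\psi_j-\bar\psi$ up to a constant. Using (\ref{angle}) twice more,
$$
\osc\angle\big((M^{(j)})^{-1}K_j\big)\leq2\pi+\osc\big(\angle\Phi^{(j)}-\angle G_j-\bar\psi\big)\leq2\pi\nu+2\pi+1 .
$$
After subtracting a constant multiple of $2\pi$, this angle has modulus at most $2\pi\nu+3\pi+1$. Dividing it into $p$ equal parts gives the required factorization.

The formulae in the proof of Lemma~\ref{lem-steer} are continuous in the model and in $(Q,K,Z_1,\dots,Z_p,Z)$. With $Z=I$ we thus obtain jointly continuous tunings on $\Ya\times[0,T_*]$ that attain $e^{T_*B}$ and vanish at $t=0$ and $t=T_*$.

\smallskip
\emph{Gluing.} Apply the construction of Lemma~\ref{lem-reg} with the same $\delta$, $\eta$ and $f$ for all $y$. The fixed point of a uniform contraction is continuous in the parameter. So the resulting positive definite tunings are jointly continuous. At both $t=0$ and $t=T_*$ they satisfy
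$$
R=\eta I+\delta H'H,\qquad\Theta=\delta I,\qquad P=I,\qquad L:=E_{0,t}\,e^{-tB}=I .
$$
Therefore $R$, $\Sigma=\Theta^{-1}$, $P$ and $L$ define continuous functions on $\TT^d$. Along the orbit of $0\in\Ya$ they give (\ref{adm}). Proposition~\ref{prop-nec} then gives (\ref{floq}).
\end{proof}

\end{document}
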